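# An Exact Threshold for Fast Payoff-Based Welfare Maximization in Gaussian Network Games

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A population of $N$ agents seeks to maximize the sum of its payoffs from payoff measurements alone. We determine how much welfare it can gain quickly when every pair of agents plays a Gaussian random game whose covariances depend on finitely many agent types. The answer is a threshold $\Gamma$, given by a variational formula. Agents who know only their type and the covariances approach $\Gamma$ in a number of rounds independent of $N$, without communication or interdependence (with several types, the action set must admit a zero-mean mixed action). No algorithm exceeds $\Gamma$ by a fixed margin in $o(N)$ rounds, even if it observes every action and payoff. If influence is strongly connected, $O(N)$ rounds suffice to approach the optimum, given exact measurements, agent indices and unlimited computation. For a single type with payoff correlation $\rho$, the threshold is the fraction $\sqrt{(1+\rho)/2}$ of the optimum for actions $\pm1$, and tends to the fraction $\frac23\sqrt{1+\rho}$ for many actions. If influence is one-way, it is the welfare of selfish play.**

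## I. INTRODUCTION

Payoff-based learning aims to optimize a multi-agent system for which no model is available. The standard example is a wind farm, in which each turbine measures its own power and affects the others through poorly understood wakes [1]. Marden, Young and Pao [2] gave a decentralized rule whose stochastically stable states maximize welfare in every *interdependent* game, meaning that every proper group of agents can affect an outsider's payoff. Menon and Baras [3] proved that an annealed version converges in probability. They left two questions open.

1) How fast can efficient actions be learned?

2) Can explicit communication take the place of interdependence?

One-bit messages do restore convergence in the long run [4], [5]. The finite-time guarantee of [5], however, needs an exploration phase exponential in $N$. In the worst case this is unavoidable, since the optimum may be hidden at a single joint action. Faster guarantees such as [6] use potential structure, which is what [2] and [3] set out to avoid. This leaves open what can be achieved in a *typical* large game in a realistic time, and whether communication helps on that time scale.

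We answer both questions for dense Gaussian games with pairwise interactions, a standard model of unstructured payoffs [7]–[9]. Agents have finitely many types. Influence between types may be aligned, opposed, independent or one-way. We identify a level $\Gamma$ of welfare per agent with the following properties as $N\to\infty$.

- Every level below $\Gamma$ is reached in a bounded number of rounds without communication, even from noisy measurements. Agents need their type, the covariances of the model and a mild condition on the action set (Theorem 2).
- Every level above $\Gamma$ takes $\Omega(N)$ rounds, even for a planner who sees all payoffs exactly and has unlimited computing power (Theorem 3).
- Under strongly connected influence, indexed agents with exact measurements and unlimited computation approach the optimum in $O(N)$ rounds (Theorem 4).

Thus decentralization costs nothing in sublinear time, although relying on payoff measurements can cost a constant fraction of the optimum. Theorem 5 evaluates this fraction. With actions $\pm1$ and independent payoffs, exactly $1/\sqrt2$ of the optimum can be learned quickly.

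The closest study of learning is by Garnier-Brun, Benzaquen and Bouchaud [8]. Using simulations and methods from physics, they found that reinforcement learning falls short of the optimum in the single-type binary game. Our results give the exact limit for all rules in that game.

Our methods come from spin glass optimization, which corresponds to perfectly aligned payoffs. The rule adapts the incremental message passing of Montanari [10] and El Alaoui, Montanari and Sellke [11]. Our single-agent problem and its Lagrangian dual are variants of the control problem in [11]; see also [12]. Huang and Sellke proved matching bounds for Lipschitz algorithms [13], and their multi-species threshold also involves an optimization over monotone paths [14]. Gaussian conditioning is due to [15], [16]. Message passing for partially symmetric matrices is analyzed in [17], and lower bounds for adaptive matrix-vector queries appear in [18].

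Algorithms for spin glasses can evaluate the gradient of their objective. In a game, a payoff shows how an agent is affected but not how it affects others. The situation resembles learning an operator without its adjoint [19]. Our contribution is the exact welfare cost of this missing information, over all algorithms, together with an uncoupled rule that pays no more.

Section II gives the model and the rule. Section III develops the tools and defines $\Gamma$. Section IV proves the main theorems, and Section V discusses their scope.

### NOTATION

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. On matrices, $\|\cdot\|$ is the operator norm. The constant $C$ depends only on the parameters $A,r,\sigma,c$ below and may change between lines. A random vector is $o_P(x_N)$ if its norm divided by $x_N$ tends to zero in probability.

We use three standard facts. The unit sphere of $\mathbb R^T$ has an $\eta$-net of size at most $(3/\eta)^T$ for $\eta\le1$. A $\Lambda$-Lipschitz function $X$ of a standard Gaussian vector satisfies $\mathbb Ee^{h(X-\mathbb EX)}\le e^{h^2\Lambda^2/2}$. The Gaussian matrices below, whose sides are $O(n)$, have norm at most $C\sqrt n$ with probability at least $1-e^{-n}$.

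## II. PROBLEM FORMULATION AND ALGORITHM

### A. Problem Statement

There are $r$ types with $n$ agents each, so $N=rn$. Unequal rational proportions are obtained by repeating a type. The action set $A$ consists of $k\ge2$ unit vectors spanning $\mathbb R^d$, and $K$ is its convex hull. For a joint action $a\in A^N$, let $a^s\in\mathbb R^{nd}$ be the part played by type $s$. Payoffs and welfare are

$$u_i(a)=\frac1{\sqrt n}\sum_{j=1}^N\langle a_i,J_{ij}a_j\rangle,\qquad W(a)=\sum_{i=1}^Nu_i(a).$$

The $d\times d$ matrices $J_{ij}$ form a centered Gaussian matrix $J$, which is drawn once and is unknown to the agents. Let $J^{sp}$ be the block through which type $p$ affects type $s$. Its law is specified by

$$\mathbb E\,\langle x,J^{sp}y\rangle\langle x',J^{s'p'}y'\rangle=\mathbf 1_{(s',p')=(s,p)}\,\sigma_{sp}^2\langle x,x'\rangle\langle y,y'\rangle+\mathbf 1_{(s',p')=(p,s)}\,c_{sp}\langle x,y'\rangle\langle x',y\rangle,\tag{1}$$

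where $c_{sp}=c_{ps}$ and $|c_{sp}|\le\sigma_{sp}\sigma_{ps}$.

In words, different pairs of agents play independent games. The influence of type $p$ on type $s$ has strength $\sigma_{sp}$, and the two players' payoffs have covariance $c_{sp}$. The small terms $J_{ii}$ are kept so that (1) is exact. Taking $A=\{\pm1\}$ and $r=1$ gives the game of [8]. Taking $A$ to be the standard basis of $\mathbb R^k$ gives $k\times k$ games with independent Gaussian cells.

Any joint action chosen independently of $J$ has $W/N\to0$, so welfare measures the gain from learning. The benchmark is

$$w_N^*=\tfrac1N\,\mathbb E\max_aW(a),$$

and $\max_aW(a)/N-w^*_N\to0$ in probability by Gaussian concentration.

In round $t$ a joint action $a(t)$ is played and agent $i$ measures $u_i(a(t))$. An *algorithm* chooses $a(t)$ as a measurable function of all earlier actions, all earlier payoffs and a random seed independent of $J$. This includes every communication scheme, as well as the proxy utilities discussed in [3]. An algorithm is *completely uncoupled* if each agent uses only its own actions, its own measurements and private randomness.

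Define

$$\beta_{sp}=c_{sp}/\sigma_{sp}^2,\qquad\lambda_{sp}=1+\beta_{sp},\qquad\kappa_{sp}=\lambda_{sp}^2\sigma_{sp}^2,$$

with $\beta_{sp}=0$ if $\sigma_{sp}=0$. If an agent of type $s$ receives $x$ from a partner of type $p$, the conditional mean of their total is $\lambda_{sp}x$. So $\kappa_{sp}$ is the variance of the part of their joint payoff that this agent can infer.

The next assumption is needed only for the rule below.

**Assumption 1:** Either $r=1$ or $0\in K$.

### B. The Learning Rule

The parameters are integers $L,R$, an exploration rate $\varepsilon$, maps $\psi_s^\ell$ with values in $K$, and numbers $b_s^{\ell j}$. They are chosen in Section IV-A and do not depend on $N$ or $J$. Let $S=\frac1k\sum_{\alpha\in A}\alpha\alpha^\top$.

Agent $i$, of type $s$, draws a private seed $\omega_i$ uniformly from $[0,1]^L$ and sets $m_i^0=0$. It performs the following steps for $\ell=1,\dots,L-1$.

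**Start**

*Step 1:* Set $m_i^\ell=\psi_s^\ell(z_i^1,\dots,z_i^{\ell-1},\omega_i)$.

*Step 2:* For each $p=1,\dots,r$, play $R$ independent rounds. In each round, with probability $\varepsilon$, explore by picking a uniform action. Otherwise pick a random action with mean $m_i^\ell$ if $p=s$, and with mean $0$ if $p\ne s$. From the measured payoffs $u_i^{mes}$ compute

$$\hat F_i^p=\frac1{\varepsilon R}\sum_{\text{exploring rounds}}u_i^{mes}\,S^{-1}a_i.$$

*Step 3:* Set

$$z_i^\ell=\sum_p\lambda_{sp}\hat F_i^p-\sum_{1\le j<\ell}b_s^{\ell j}(m_i^j-m_i^{j-1}).$$

**Stop**

Finally, the agent computes $m_i^L$ as in Step 1 and plays a nearest action forever.

The first sum in Step 3 estimates the social value of each action. The second removes the echo of the agent's own earlier moves, which returns through the reactions of the others.

## III. THEORY OF ADAPTIVE MEASUREMENTS

### A. What Measurements Reveal

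Consider the following experiment with $T\le n$ steps. Let $\mathcal F_0$ be independent of $J$. At step $t$, for each type $p$, an $\mathcal F_{t-1}$-measurable unit vector $q_t^p\in\mathbb R^{nd}$ is chosen orthogonal to $q_1^p,\dots,q_{t-1}^p$. All the vectors $J^{sp}q_t^p$ are then revealed, together with fresh independent vectors $\zeta_t^{sp}\sim\mathcal N(0,\sigma_{sp}^2I)$. These and $\mathcal F_{t-1}$ generate $\mathcal F_t$.

Let $\Pi_t^s$ be the projection onto $V_t^s=\operatorname{span}(q_1^s,\dots,q_t^s)$, and put

$$g_t^{sp}=(I-\Pi_t^s)J^{sp}q_t^p+\Pi_t^s\zeta_t^{sp}.$$

Let $Q^s$ and $G^{sp}$ be the matrices with columns $q_t^s$ and $g_t^{sp}$.

**Lemma 3.1:** For each $t$, the vectors $g_t^{sp}$ have laws $\mathcal N(0,\sigma_{sp}^2I)$ and are independent of each other and of $\mathcal F_{t-1}$. Moreover,

$$J^{sp}Q^p=G^{sp}+\beta_{ps}Q^s(G^{ps})^\top Q^p+Q^sE^{sp},\tag{2}$$

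where the $T\times T$ matrices $E^{sp}$ satisfy $\mathbb P(\max_{s,p}\|E^{sp}\|>C\sqrt h)\le e^{-h}$ for all $h\ge T$.

*Proof:* Given $\mathcal F_{t-1}$, the matrix $J$ has its original Gaussian law conditioned on the revealed linear equations, with the vectors $q$ treated as constants. This follows by induction on $t$, as in [15], [16], since each new equation is chosen using only the past. Direct substitution in (1) shows that the following variables are uncorrelated with every $\langle x',J^{s'p'}y'\rangle$ with $y'\in V_{t-1}^{p'}$:

(i) $\langle x,J^{sp}y\rangle$, for $x\perp V_{t-1}^s$ and $y\perp V_{t-1}^p$;

(ii) $\langle x,J^{sp}y\rangle-\beta_{ps}\langle y,J^{ps}x\rangle$, for $x\in V_{t-1}^s$ and $y\perp V_{t-1}^p$.

Their joint law is therefore unaffected by the conditioning. By (i) and (1), the vectors $(I-\Pi_t^s)J^{sp}q_t^p$ are conditionally independent and centered, with covariances $\sigma_{sp}^2(I-\Pi_t^s)$. This proves the first claim.

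The matrices $J^{sp}Q^p$ and $G^{sp}$ have the same component orthogonal to $V_T^s$. Hence (2) holds with

$$E^{sp}_{jl}=\langle q_j^s,J^{sp}q_l^p\rangle-\langle q_j^s,g_l^{sp}\rangle-\beta_{ps}\langle q_l^p,g_j^{ps}\rangle.$$

The entries with $\max(j,l)=t$ are $\mathcal F_t$-measurable and are jointly Gaussian given $\mathcal F_{t-1}$. Their conditional means vanish:

- If $j=t>l$, the first two terms cancel and the third is centered.
- If $l=t>j$, then $\langle q_t^p,g_j^{ps}\rangle=\langle q_t^p,J^{ps}q_j^s\rangle$. The first and third terms form a variable of kind (ii), and the second is centered.
- If $j=l=t$, all three terms are centered.

Fix unit vectors $x,y\in\mathbb R^T$. These entries contribute

$$x_t\sum_{l\le t}y_lE^{sp}_{tl}+y_t\sum_{j<t}x_jE^{sp}_{jt}$$

to $\langle x,E^{sp}y\rangle$. Up to $\mathcal F_{t-1}$-measurable terms, each of the two sums consists of at most three linear forms in $J$ or $g_t$, evaluated at known vectors of norm at most one. Gaussian conditioning does not increase variance. The contribution therefore has conditional variance at most $C(x_t^2+y_t^2)$.

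Iterating over $t$ gives $\mathbb Ee^{u\langle x,E^{sp}y\rangle}\le e^{Cu^2}$ for all real $u$. The operator norm is at most twice the maximum over two $\frac14$-nets, so a union bound finishes the proof. ∎

Suppose that $a^s=\sqrt n\,Q^sy^s$ for every $s$. Summing (2) over $s$ and $p$ gives

$$W(a)=\sum_s\langle a^s,Z^s(y)\rangle+\sqrt n\sum_{s,p}\langle y^s,E^{sp}y^p\rangle,\qquad Z^s(y)=\sum_p\lambda_{sp}G^{sp}y^p.\tag{3}$$

Up to a small error, welfare is the inner product of the actions with a Gaussian signal. Each increment of that signal is seen only after the corresponding direction $q_t$ has been chosen.

### B. A Single-Agent Problem

Let $v,\theta$ be continuous nondecreasing functions on $[0,1]$ with $v(0)=\theta(0)=0$ and $\theta(1)=1$. Throughout, $v(1)\le\max_s\sum_p\kappa_{sp}$.

**Definition 3.1 (Policy):** A policy consists of a probability space with a filtration $(\mathcal G_\tau)_{\tau\in[0,1]}$, an adapted process $B$ in $\mathbb R^d$ with $B_0=0$, and a $\mathcal G_1$-measurable action $\alpha\in A$. For $\tau<\tau'$, the increment $B_{\tau'}-B_\tau$ must have law $\mathcal N(0,(v(\tau')-v(\tau))I)$ and be independent of $\mathcal G_\tau$. The *value* of the policy is $\mathbb E\langle\alpha,B_1\rangle$. Its *commitment* is the nondecreasing function

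$$f(\tau)=\mathbb E\|M_\tau\|^2,\qquad M_\tau=\mathbb E[\alpha\mid\mathcal G_\tau].$$

Let $\Psi(v,\theta)$ be the supremum of the values of policies with $f\ge\theta$.

The agent would like to wait for $B_1$, but it must make up its mind at a prescribed pace. In the game, the commitment of some agents is what generates the signals of others.

**Definition 3.2 (Threshold):** A *schedule* is a tuple $(\theta_1,\dots,\theta_r)$ of functions $\theta$ as above. Set

$$\boxed{\;\Gamma=\sup_{\text{schedules}}\ \frac1r\sum_{s=1}^r\Psi(v_s,\theta_s),\qquad v_s=\sum_p\kappa_{sp}\theta_p.\;}\tag{4}$$

**Lemma 3.2:** If a policy has $f\ge\theta-\eta$ for some $\eta>0$, then there is a policy with commitment at least $\min(1,\theta+\eta)$ whose value is smaller by at most $C\eta^{1/4}$.

*Proof:* Put $\gamma=\sqrt{2\eta}$. If $\gamma\ge1$, use a constant action. Otherwise let $\tau_0$ be the first time at which $\theta=1-\gamma$.

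At time $0$, toss an independent coin and, with probability $\gamma$, adopt a fixed action. In the other case, draw the action at time $\tau_0$ from the conditional law of $\alpha$ given $\mathcal G_{\tau_0}$. The new commitment equals $1$ from time $\tau_0$ on. Before that time it equals

$$\gamma+(1-\gamma)f\ge\theta+\gamma(1-\theta)-\eta\ge\theta+\eta.$$

The new value is $(1-\gamma)\mathbb E\langle M_{\tau_0},B_{\tau_0}\rangle$. The old value is $\mathbb E\langle M_{\tau_0},B_{\tau_0}\rangle+\mathbb E\langle\alpha-M_{\tau_0},B_1-B_{\tau_0}\rangle$. Since $\mathbb E\|\alpha-M_{\tau_0}\|^2=1-f(\tau_0)\le\gamma+\eta$, the Cauchy–Schwarz inequality gives the claim. ∎

For binary actions we will use the following known results.

**Theorem 1 ([20], [10], [21]):** Let $H$ be centered Gaussian on $\{\pm1\}^N$ with covariance $\langle a,a'\rangle^2/(2N)$. Then $\mathbb E\max H/N$ converges to the Parisi constant $P_*\approx0.7632$. For every $\delta>0$ there are $q\in(0,1)$ and a $[-1,1]$-valued martingale $M$, in the filtration of a standard Brownian motion $B$, such that $\mathbb EM_\tau^2=\tau$ for $\tau\le q$ and $\mathbb E[M_qB_q]\ge P_*-\delta$.

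The limit follows from [20]. The martingale is constructed in [10, Section 3], assuming that the low-temperature Parisi measure has support $[0,q]$. That assumption is proved in [21, Theorem 1.1]. We use Theorem 1 only for the binary cases of Theorem 5.

### C. From One Agent to a Population

The next lemma shows that $n$ agents who pool their signals do no better than $n$ separate ones, except with exponentially small probability.

**Lemma 3.3:** Let $B$ be as in Definition 3.1, but with values in $\mathbb R^{nd}$. Let $x(\tau)\in\mathbb R^{nd}$ be $\mathcal G_\tau$-measurable, and let $\eta,\delta>0$. With probability at least $1-e^{-n\delta^2/C}$, every $a\in A^n$ such that

$$\|a-x(\tau)\|^2\le n(1-\theta(\tau)+\eta)\quad\text{for all }\tau\tag{5}$$

satisfies $\langle a,B_1\rangle\le n\big(\Psi(v,\theta)+C\eta^{1/4}+\delta\big)$.

*Proof:* Choose $0=\tau_0<\dots<\tau_L=1$ so that $\theta$ grows by at most $\eta$ on each interval. Put $\vartheta_\ell=\theta(\tau_\ell)-\eta$. Let $\Psi'$ be the supremum of the values of policies with $f(\tau_\ell)\ge\vartheta_\ell$ for all $\ell<L$. Such policies have $f\ge\theta-2\eta$, so Lemma 3.2 gives $\Psi'\le\Psi(v,\theta)+C\eta^{1/4}$.

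Two policies can be mixed by a coin tossed at time $0$. Hence the attainable vectors $(\text{value},f(\tau_0),\dots,f(\tau_{L-1}))$ form a convex set. A constant action satisfies the constraints strictly. By Lagrange duality there are $\mu_\ell\ge0$ such that every policy satisfies

$$\mathbb E\langle\alpha,B_1\rangle+\sum_{\ell<L}\mu_\ell\big(f(\tau_\ell)-\vartheta_\ell\big)\le\Psi'.\tag{6}$$

For $z\in\mathbb R^d$ and $x_0,\dots,x_{L-1}\in K$, define

$$U_L(z;x_0,\dots,x_{L-1})=\max_{\alpha\in A}\Big\{\langle\alpha,z\rangle+\sum_{\ell<L}\mu_\ell\big(1-\vartheta_\ell-\|\alpha-x_\ell\|^2\big)\Big\},$$

$$U_\ell(z;x_0,\dots,x_{\ell-1})=\max_{x_\ell\in K}\mathbb E\,U_{\ell+1}(z+\xi_\ell;x_0,\dots,x_\ell),$$

where $\xi_\ell\sim\mathcal N(0,(v(\tau_{\ell+1})-v(\tau_\ell))I)$. These functions are continuous, and they are 1-Lipschitz in $z$. Measurable maximizers define a single-agent policy in which $x_\ell$ is known at time $\tau_\ell$. For this policy $\mathbb E\|\alpha-x_\ell\|^2\ge1-f(\tau_\ell)$, so (6) gives $U_0(0)\le\Psi'$.

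Now return to the population. Projecting each $x_i(\tau)$ onto $K$ preserves (5), so assume $x_i(\tau)\in K$. Set

$$X_\ell=\sum_{i=1}^nU_\ell\big(B_{\tau_\ell,i};x_i(\tau_0),\dots,x_i(\tau_{\ell-1})\big).$$

Given $\mathcal G_{\tau_\ell}$, the variable $X_{\ell+1}$ is a $\sqrt n$-Lipschitz function of the next Gaussian increment, and its mean is at most $X_\ell$. Hence $\mathbb Ee^{h(X_L-X_0)}\le e^{h^2nv(1)/2}$ for $h\ge0$. Since $X_0\le n\Psi'$, we have $X_L\le n(\Psi'+\delta)$ with the stated probability. Finally, (5) implies $\langle a,B_1\rangle\le X_L$. ∎

## IV. THE WELFARE THRESHOLD

### A. Reaching the Threshold in Bounded Time

**Theorem 2:** Let Assumption 1 hold, and allow the measurements to carry independent centered noise of variance at most $\nu^2$. For every $\delta>0$, the rule of Section II-B has parameters, independent of $N$, with the following property. Play is constant after $(L-1)rR$ rounds, and for all large $N$ the final joint action $a$ satisfies

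$$\mathbb P\big(W(a)/N\ge\Gamma-\delta\big)\ge1-\delta.$$

*Proof:* (A finite plan.) By (4) and Lemma 3.2, there are a schedule, an $\eta>0$, and one policy for each type, such that the average value is at least $\Gamma-\delta/2$ and $f_s\ge\min(1,\theta_s+\eta)$. Choose $0=\tau_1<\dots<\tau_L=1$ so that every $\theta_s$ grows by at most $\eta$ on each interval. Put

$$f_s^\ell=f_s(\tau_\ell),\qquad\Delta_s^\ell=f_s^\ell-f_s^{\ell-1},\qquad v_s^\ell=\sum_p\kappa_{sp}f_p^\ell,$$

with $f_s^0=v_s^0=0$. For $1\le\ell<L$ we have $f_p^\ell\ge\theta_p(\tau_{\ell+1})$, and therefore $v_s^\ell\ge v_s(\tau_{\ell+1})$.

In the policy for type $s$, let $\mathsf m_s^\ell=M_{\tau_\ell}$. Let $\mathsf z_s^\ell$ be the value of $B$ at the last time when $v_s=v_s^\ell$. This time is at least $\tau_{\ell+1}$ for $\ell<L$, and it equals $1$ for $\ell=L$. Set $\mathsf m_s^0=\mathsf z_s^0=0$. Then:

- the increments of $\mathsf m_s$ are orthogonal, with mean squares $\Delta_s^\ell$;
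- $\mathsf z_s^\ell-\mathsf z_s^{\ell-1}$ has law $\mathcal N(0,(v_s^\ell-v_s^{\ell-1})I)$ and is independent of $(\mathsf m_s^j)_{j\le\ell}$ and $(\mathsf z_s^j)_{j<\ell}$ jointly;
- $\mathsf m_s^L\in A$, and $\mathbb E\langle\mathsf m_s^L,\mathsf z_s^L\rangle$ is the value of the policy.

By sampling successively from conditional laws, we can realize the same joint law with

$$\mathsf m_s^\ell=\varphi_s^\ell(\mathsf z_s^1,\dots,\mathsf z_s^{\ell-1},\omega).$$

Here $\varphi_s^\ell$ is measurable with values in $K$, and $\omega$ is uniform on $[0,1]^L$ and independent of $\mathsf z_s$. Define

$$\chi_p^{\ell j}=\frac{\mathbb E\langle\mathsf m_p^\ell,\mathsf z_p^j-\mathsf z_p^{j-1}\rangle}{v_p^j-v_p^{j-1}},\qquad b_s^{\ell j}=\sum_p\lambda_{sp}\lambda_{ps}c_{sp}\,\chi_p^{\ell j},$$

with $0/0=0$. Note that $\chi_p^{\ell j}=0$ for $j\ge\ell$.

(An ideal process.) Run the experiment of Section III-A for $L$ steps, with the seeds $\omega_i$ included in $\mathcal F_0$. For agent $i$ of type $s$, put

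$$\bar m_i^\ell=\varphi_s^\ell(\bar z_i^1,\dots,\bar z_i^{\ell-1},\omega_i),\qquad\bar z_i^\ell=\sum_{j\le\ell}\sum_p\lambda_{sp}\sqrt{\Delta_p^j}\;g^{sp}_{j,i},$$

and $\bar m_i^0=0$. Let $h_i^\ell=(\bar m_i^\ell-\bar m_i^{\ell-1})/\sqrt{\Delta_s^\ell}$. If $\Delta_s^\ell=0$, the numerator vanishes almost surely, and we instead take $h_i^\ell$ to be an independent $\mathcal N(0,I/d)$ vector included in $\mathcal F_0$. Obtain $q_\ell^s$ from $h^{\ell,s}$ by Gram–Schmidt, choosing any new direction in case of linear dependence. This vector is $\mathcal F_{\ell-1}$-measurable, as required.

By Lemma 3.1, the pairs $(\bar m_i,\bar z_i)$ within type $s$ are independent copies of $(\mathsf m_s,\mathsf z_s)$. The law of large numbers gives $\langle h^{j,s},h^{\ell,s}\rangle/n\to\mathbf 1_{j=\ell}$. Hence $\sqrt n\,q_\ell^s=h^{\ell,s}+o_P(\sqrt n)$, and

$$\bar m^{\ell,s}=\sqrt n\,Q^s\Big[\big(\sqrt{\Delta_s^1},\dots,\sqrt{\Delta_s^\ell},0,\dots,0\big)^\top+o_P(1)\Big].\tag{7}$$

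Substituting (7) into (3) gives

$$\frac{W(\bar m^L)}N\longrightarrow\frac1r\sum_s\mathbb E\langle\mathsf m_s^L,\mathsf z_s^L\rangle\ge\Gamma-\frac\delta2\quad\text{in probability}.\tag{8}$$

For an agent of type $p$, the vector $\bar m_i^\ell$ depends on the $g$'s only through the increments of $\bar z_i$. Regressing $g^{ps}_{j,i}$ on the $j$th increment and applying the law of large numbers yields

$$\tfrac1n\langle g_j^{ps},\bar m^{\ell,p}\rangle\longrightarrow\lambda_{ps}\sigma_{ps}^2\sqrt{\Delta_s^j}\;\chi_p^{\ell j}.$$

Insert this and (7) into (2), multiply by $\lambda_{sp}$, and sum over $p$. Since $\beta_{ps}\sigma_{ps}^2=c_{sp}$, we obtain

$$\sum_p\lambda_{sp}\frac{J^{sp}\bar m^{\ell,p}}{\sqrt n}=\bar z^{\ell,s}+\sum_{j<\ell}b_s^{\ell j}(\bar m^{j,s}-\bar m^{j-1,s})+o_P(\sqrt n).\tag{9}$$

So the ideal process obeys Step 3 with exact estimates, up to a negligible error.

(The actual process.) Bounded Lipschitz functions are dense in $L^2$ of any Borel probability measure on a Euclidean space. After projecting onto $K$, we may therefore choose $\psi_s^\ell$ within any prescribed $L^2$ distance $\eta_\ell$ of $\varphi_s^\ell$, with some Lipschitz constant $\Lambda_\ell$ valid for all $s$. Run the rule with the same $J$ and the same seeds as the ideal process.

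There are events $\Omega_N$ of probability tending to one, determined by $J$ and the ideal process, on which $\|J\|\le C\sqrt n$, $\sum_i\|J_{ii}\|^2\le CN$, and the remainders in (9) are bounded by a deterministic $o(\sqrt N)$. Write

$$[X]=\limsup_{N\to\infty}\mathbb E\big(\mathbf 1_{\Omega_N}\|X\|\big)/\sqrt N.$$

Condition on $J$, the ideal process and the play before stage $\ell$, and work on $\Omega_N$. The mean of $\hat F^p$, restricted to type $s$, differs from $J^{sp}m^{\ell,p}/\sqrt n$ by at most $C\varepsilon\sqrt N+C$ in norm. The first term arises because exploration moves each mean action by at most $2\varepsilon$. The second comes from the $J_{ii}$.

Also, $\sum_iu_i(a)^2\le\|Ja\|^2/n\le CN$ for every $a$, and the $R$ rounds are conditionally independent. So the total variance of $\hat F^p$ is at most $C(1+\nu^2)N/(\varepsilon^2R)$.

Let $\xi=\varepsilon+(1+\nu)/(\varepsilon\sqrt R)$ and $e_\ell=\sum_{j\le\ell}[m^j-\bar m^j]$. Comparing Step 3 with (9) gives $[z^\ell-\bar z^\ell]\le C'(e_\ell+\xi)$, where $C'$ depends on the plan but not on the maps $\psi$. Step 1 then gives

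$$e_0=0,\qquad e_\ell\le e_{\ell-1}+\eta_\ell+C'L\Lambda_\ell(e_{\ell-1}+\xi).$$

Choose $\eta_L,\eta_{L-1},\dots,\eta_1$ in that order, then $\varepsilon$, then $R$. This makes $e_L$ as small as we wish.

Since $\bar m^L\in A^N$, the final action satisfies $\|a-\bar m^L\|\le2\|m^L-\bar m^L\|$. On $\Omega_N$ we have $|W(a)-W(\bar m^L)|\le C\sqrt N\|a-\bar m^L\|$. Markov's inequality and (8) complete the proof. ∎

In particular, under Assumption 1,

$$\Gamma\le\liminf_Nw_N^*.\tag{10}$$

### B. No Algorithm Does Better in Sublinear Time

**Theorem 3:** For every algorithm and every $1\le T\le n$, with probability at least $1-3e^{-T}$,

$$\max_{t\le T}\frac{W(a(t))}N\le\Gamma+C\sqrt{\frac TN\log\frac{eN}T}.$$

Hence, for each $\delta>0$, there is $\gamma>0$ such that the probability of reaching $\Gamma+\delta$ within $\gamma N$ rounds is exponentially small in $N$.

*Proof:* Put the algorithm's seed in $\mathcal F_0$. Obtain $q_t^s$ from $a^s(t)$ by Gram–Schmidt, choosing any new direction if $a^s(t)\in V_{t-1}^s$. All payoffs up to round $t$ are $\mathcal F_t$-measurable, so this is an experiment of the kind in Section III-A. Every joint action played has the form $a^s=\sqrt n\,Q^sy^s$ with unit vectors $y^s\in\mathbb R^T$.

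Let $\eta=(T/n)^2$. Fix deterministic points $\hat y^1,\dots,\hat y^r$ in an $\eta$-net of the unit sphere. Define a schedule by

$$\theta_s(t/T)=\sum_{j\le t}(\hat y_j^s)^2$$

and linear interpolation. Fix a type $s$ and set

$$B_{t/T}=\sum_{j\le t}\sum_p\lambda_{sp}\,\hat y_j^p\,g_j^{sp},$$

so that $B_1=Z^s(\hat y)$. By Lemma 3.1, the $t$th increment is Gaussian, independent of $\mathcal F_{t-1}$, and has variance $v_s(t/T)-v_s((t-1)/T)$ in each coordinate. Extend $B$ to $[0,1]$ by independent Brownian bridges.

For $(t-1)/T\le\tau<t/T$, let $\mathcal G_\tau$ be generated by $\mathcal F_{t-1}$ and the path of $B$ up to time $\tau$. Put

$$x(\tau)=\sqrt n\sum_{j\le t}\hat y_j^sq_j^s.$$

At $\tau=1$, use $\mathcal F_T$ and the full sum. The increments of $B$ after $\tau$ are independent of $\mathcal G_\tau$. The vector $x(\tau)$ is $\mathcal G_\tau$-measurable, because $q_t^s$ is chosen before step $t$ is revealed.

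If $a^s=\sqrt n\,Q^sy^s$ and $\|y^s-\hat y^s\|\le\eta$, then

$$\|a^s-x(\tau)\|^2\le n\big(\sqrt{1-\theta_s(\tau)}+\eta\big)^2\le n(1-\theta_s(\tau)+3\eta).$$

By Lemma 3.3, outside an event of probability $e^{-n\delta^2/C}$, all such $a^s\in A^n$ satisfy

$$\langle a^s,Z^s(\hat y)\rangle\le n\big(\Psi(v_s,\theta_s)+C\eta^{1/4}+\delta\big).\tag{11}$$

There are at most $r(3/\eta)^{rT}$ choices of $s$ and $\hat y$. Taking $\delta=C\sqrt{(T/n)\log(en/T)}$ with $C$ large makes (11) hold for all of them with probability at least $1-e^{-T}$.

Outside a further event of probability $2e^{-T}$, we have $\|G^{sp}\|\le C\sqrt n$ and $\|E^{sp}\|\le C\sqrt T$ for all $s,p$. Replacing $y$ by a nearest $\hat y$ then changes the first sum in (3) by at most $Cn\eta$. The second sum is at most $C\sqrt{nT}$. Summing (11) over $s$ and using (4) proves the bound. The last assertion follows by taking $T=\lfloor\gamma N\rfloor$. ∎

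### C. Linear Time Suffices under Interdependence

Draw an edge from type $p$ to type $s$ when $\sigma_{sp}>0$. Call influence *strongly connected* if every type can reach every type, including itself, by a nonempty directed path. In that case the game is almost surely interdependent.

**Theorem 4:** Suppose that influence is strongly connected, measurements are exact, and agents know $N$ and their own indices, with types numbered in consecutive blocks. For each $\delta\in(0,1)$ there is a completely uncoupled algorithm such that, with probability tending to one,

$$W(a(t))\ge\max_aW(a)-\delta N\quad\text{for all }t\ge CN/\delta.$$

No bound on computation is claimed. The proof uses the familiar device of signaling through generic payoffs (see, for instance, [22]).

*Proof:* The agents first play every constant profile $(\alpha,\dots,\alpha)$ and every one-agent deviation from it. This takes at most $k^2N$ rounds. Agent $i$ thereby learns

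$$w_i(\alpha)=u_i(\alpha,\dots,\alpha),\qquad w_{ij}(\alpha,\alpha')=\langle\alpha,J_{ij}(\alpha'-\alpha)\rangle\quad(j\ne i).$$

It then knows its payoff function, since $u_i(a)=w_i(a_i)+n^{-1/2}\sum_{j\ne i}w_{ij}(a_i,a_j)$.

Fix $a_i$ and consider two profiles that differ at some agent who influences $i$. Their payoff difference is a nondegenerate Gaussian, so it is almost surely nonzero. Agent $i$ can therefore read from one payoff the actions of all agents who influence it. Each agent can now send one bit per round to everyone it influences.

Each agent rounds its coefficients to adjacent multiples of $\eta\in(0,1)$, independently and without bias, and writes them in signed unary code. By Gaussian tail bounds, all messages have length at most $CN/\eta$ with probability tending to one. Pad them to this length.

In each of $r$ passes, the $h$th agent of every type sends those messages of the $h$th agents of all types that it already knows. By strong connectivity, every agent knows all messages after $CN/\eta$ rounds. All agents then compute the same rounded welfare $\hat W$ and play its lexicographically first maximizer.

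Rounding the $w_i$ changes welfare by at most $\eta N$. For fixed $a$ and $J$, the remaining error is a sum of at most $N^2$ independent centered terms, each bounded by $\eta/\sqrt n$. Hoeffding's inequality and a union bound over the $k^N$ profiles give $\max_a|\hat W(a)-W(a)|\le C\eta N$ with probability tending to one. Take $\eta=\delta/(2C)$. ∎

### D. Explicit Values

**Theorem 5:** In (a) and (b), let $r=1$, $\sigma_{11}=1$ and $c_{11}=\rho\in(-1,1]$.

(a) If $A=\{\pm1\}$, then $\Gamma=(1+\rho)P_*$ and

$$\lim_{N\to\infty}\frac\Gamma{w_N^*}=\sqrt{\frac{1+\rho}2}.$$

(b) If $A$ is the standard basis of $\mathbb R^k$, then

$$\lim_{k\to\infty}\limsup_{N\to\infty}\Big|\frac\Gamma{w_N^*}-\frac23\sqrt{1+\rho}\,\Big|=0.$$

(c) Let $r\ge2$ and suppose influence is one-way, that is, $\sigma_{sp}=0$ unless $p<s$. Then $\Gamma$ is the limiting welfare per agent of *selfish play*, in which type 1 plays a fixed action and each later type best responds. Every completely uncoupled algorithm has $\mathbb EW(a(t))/N\le\Gamma$ at every time $t$. If also $A=\{\pm1\}$ and $\sigma_{sp}=1$ for all $p<s$, then

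$$\limsup_{N\to\infty}\frac\Gamma{w_N^*}\le\frac{2\sqrt{2/\pi}}{3P_*}\approx0.70.$$

*Proof:* For one type, scaling and a change of time give $\Gamma=(1+\rho)\Psi_A$, where $\Psi_A$ is the value of $\Psi$ at $v(\tau)=\theta(\tau)=\tau$. By (1), $W$ has covariance $(1+\rho)\langle a,a'\rangle^2/N$.

(a) Theorem 1 gives $w_N^*\to\sqrt{2(1+\rho)}\,P_*$. Applying (10) with $\rho=1$ gives $\Psi_A\le P_*$. Conversely, take the martingale of Theorem 1 and draw $\alpha$ at time $q$ with mean $M_q$. This policy is feasible and has value at least $P_*-\delta$. Hence $\Psi_A=P_*$.

(b) Put $D=\sqrt{2\log k}$. We show that $\Psi_A\sim\frac23D$ as $k\to\infty$, and that $w_N^*/\sqrt{1+\rho}=D+O(1)$ for large $N$.

Draw a uniform time $\tau_*\in[0,1]$ at the start, and choose the largest coordinate of $B_{\tau_*}$. This policy has $f(\tau)\ge\mathbb P(\tau_*\le\tau)=\tau$. Its value is $(1+o(1))D\,\mathbb E\sqrt{\tau_*}=(\frac23+o(1))D$.

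For the upper bound, take any feasible policy and fix an integer $L$. Let $I_\tau$ be the set of coordinates of $M_\tau$ that are at least $1/L$, and identify actions with coordinates. Then $|I_\tau|\le L$ and $\mathbb P(\alpha\in I_\tau)\ge f(\tau)-1/L$.

Let $\tau_*$ now be the first multiple of $1/L$ at which $\alpha\in I_\tau$. Then $\tau_*\le1$ and $\mathbb P(\tau_*\le\tau)\ge\tau-2/L$, so $\mathbb E\sqrt{\tau_*}\le\frac23+\frac2L$. With $\tau$ ranging over these multiples,

$$\langle\alpha,B_1\rangle\le D\sqrt{\tau_*}+\sum_\tau\Big(\max_jB_\tau(j)-D\sqrt\tau\Big)^++\sum_\tau\sum_{j\in I_\tau}|B_1(j)-B_\tau(j)|.$$

The last two terms have expectations bounded in terms of $L$ alone. Letting $k\to\infty$ and then $L\to\infty$ gives $\Psi_A\sim\frac23D$.

Next let $H=W/\sqrt{1+\rho}$. It is a family of $k^N$ Gaussians of variance $N$, so $\mathbb E\max H\le ND$. Let $X$ count the profiles with $H\ge ND$. The Gaussian tail estimate gives $\mathbb EX\ge e^{-o(N)}$.

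At most $\binom N{qN}k^{(2-q)N}$ pairs of profiles agree in exactly $qN$ places. Both members of such a pair are counted with probability at most $k^{-2N/(1+q^2)}$. Since $(2-q)(1+q^2)=2-q(1-q)^2\le2$, we get $\mathbb EX^2\le2^N$. Thus $\mathbb P(X>0)\ge2^{-N}e^{-o(N)}$. Gaussian concentration now gives $\mathbb E\max H\ge N(D-\sqrt{2\log2})-o(N)$.

(c) Here $c=0$ and $\kappa_{sp}=\sigma_{sp}^2$. For a standard Gaussian vector $g$, put

$$\Gamma_s=\Big(\sum_p\sigma_{sp}^2\Big)^{1/2}\,\mathbb E\max_{\alpha\in A}\langle\alpha,g\rangle.$$

Always $\Psi(v_s,\theta_s)\le\Gamma_s$. Equality holds if $\theta_s$ rises from $0$ to $1$ during $[(s-1)/r,s/r]$, because type $s$ then has its whole signal before it must commit. Hence $\Gamma=\frac1r\sum_s\Gamma_s$.

Under selfish play, and at any fixed time under a completely uncoupled algorithm, the actions of the types $p<s$ are independent of the blocks $J^{sp}$. The vectors $n^{-1/2}\sum_jJ_{ij}a_j$ for agents of type $s$ are then independent with law $\mathcal N(0,\sum_p\sigma_{sp}^2I)$. Best responses earn $\Gamma_s$ on average, and no choice earns more. This proves the first two claims.

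In the binary example,

$$\Gamma=\sqrt{2/\pi}\;\frac1r\sum_{j=0}^{r-1}\sqrt j\le\tfrac23\sqrt{2/\pi}\,\sqrt{r-1}.$$

Replacing $J$ by $(J+J^\top)/2$ leaves $W$ unchanged and gives a model with $\kappa_{sp}=\mathbf 1_{s\ne p}$. Apply (10) to that model with $\theta_s(\tau)=\tau$. By part (a), $\liminf_Nw_N^*\ge\sqrt{r-1}\,P_*$. ∎

## V. CONCLUSIONS

Under the hypotheses of Theorems 2 and 4, the dependence of the learning time on $N$ is now determined. A fixed level of welfare per agent takes $O(1)$ rounds if it is below $\Gamma$. It takes $\Theta(N)$ rounds if it lies strictly between $\Gamma$ and $\liminf_Nw_N^*$. For a single type, the fraction of the optimum that can be learned quickly is as follows.

| Payoff correlation $\rho$ | $-1/2$ | $0$ | $1/2$ | $1$ |
|---|---|---|---|---|
| Actions $\pm1$ | 0.500 | 0.707 | 0.866 | 1 |
| Many actions | 0.471 | 0.667 | 0.816 | 0.943 |

The entry $1$ reflects the results of [10] and [21]. The ratio $2\sqrt2/3\approx0.943$ also occurs in greedy search for large Gaussian submatrices [23].

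The results also locate the role of interdependence and communication raised in [3]. Neither is needed to reach $\Gamma$, and neither allows an algorithm to pass it in sublinear time. They matter from linear time on. With one-way influence, a stylized version of a wind farm, uncoupled agents never beat selfish play in expectation. A planner who sees all payoffs needs $\Omega(N)$ rounds to beat it by a fixed margin per agent, and can identify the whole game in $k^2N$ rounds.

Several limitations remain. The games are dense, pairwise and Gaussian, so the results are not a prediction for physical wind farms. The rule uses the covariances of the model, and our proof gives no explicit dependence of its running time on $\delta$. Theorem 4 relies on exact measurements and exhaustive computation. It remains open to find the best welfare after $\gamma N$ rounds as a function of $\gamma$, and to decide whether uncoupled agents with noisy measurements can pass $\Gamma$ in linear time.
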